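# The Simulation Complexity of Finite Horizon Stochastic Dynamic Programming with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many simulation runs are needed to estimate the values of a finite set of policies to accuracy ε when the policies may share random numbers. For every finite model of the simulator, the upper and lower bounds agree up to logarithmic factors and a constant rescaling of ε. For binary returns the answer is L/ε + d/ε², where L is the cost of the noise-free problem and d is the VC dimension of the model. Thus the policies need to be enumerated on only about 1/ε scenarios, rather than the usual 1/ε². For K policies in an unknown Markov decision process observed through its returns, the cost of estimating the optimal value falls from K/ε² to K/ε plus a term governed by the size of the process. In partially observed problems, the factor that is exponential in the horizon likewise multiplies only 1/ε. Neither bound is attainable with independent random numbers.**

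***Index Terms*— stochastic dynamic programming, Markov decision processes, simulation, common random numbers, multilevel Monte Carlo**

## I. Introduction

A controlled system is run for $H$ periods from a fixed initial state. In period $t$ it occupies a state $x_t\in X$, receives an action $a_t\in A$, earns $R_t(x_t,a_t,w_t)\in[0,1]$, and moves to $x_{t+1}=f_t(x_t,a_t,w_t)$. The $w_t$ are independent and uniform on $[0,1]$, and we call $\omega=(w_0,\dots,w_{H-1})$ a *seed*. The return and the value of a policy $\pi$ are

$$V^\pi_\omega=\sum_{t=0}^{H-1}R_t(x_t,a_t,w_t),\qquad V^\pi=E\,V^\pi_\omega .$$

Any discount factor is absorbed into $R_t$, and returns are assumed to lie in $[0,1]$. Given a set $\Pi$ of $K\ge2$ policies, we wish to estimate every $V^\pi$, and hence

$$V^*=\max_{\pi\in\Pi}V^\pi ,\tag{1}$$

to accuracy $\varepsilon$. The functions $f_t$ and $R_t$ are unknown. One *run* simulates a chosen policy on a chosen seed.

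Chang, Fu, Hu, and Marcus [5] proposed the multiplicative weights algorithm SAMW for (1). It runs all $K$ policies on a common seed at each iteration, and its $O(1/\sqrt T)$ rate calls for about $K/\varepsilon^2$ runs. They sought to avoid this enumeration, and suggested, without analysis, filling in the returns of policies that are not simulated. Their results hold whether or not the policies share the seed. Two questions remain: how much of the enumeration is necessary, and what does sharing the seed buy?

We study these questions for an arbitrary *model*, that is, a set of candidates for the function that takes a policy to its output on one seed. Two parameters of the model matter. The first, $L(\delta)$, is the number of runs needed to recover all $K$ returns on a single seed to accuracy $\delta$. The second, $d(\delta)$, is the largest number of policies whose returns can be varied independently by $\delta$. Theorems 3.1 and 4.1 show that the minimax number of runs is

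$$\Gamma(\varepsilon)=\sup_{\varepsilon\le\delta\le1}\Big\{L(\delta)\,\frac{\delta}{\varepsilon}+d(\delta)\,\frac{\delta^2}{\varepsilon^2}\Big\},\tag{2}$$

up to logarithmic factors and a constant rescaling of $\varepsilon$.

The algorithm that attains (2), called "Audited Multilevel Halving" (AMH), runs a few pilot policies on many seeds and predicts the other returns. It recovers all returns on only about $1/\varepsilon$ seeds, in order to find the policies for which the predictions cannot be trusted.

The consequences for dynamic programming are as follows, where $\tilde O$ and $\tilde\Theta$ suppress logarithmic factors.

- For a finite Markov decision process (MDP) observed through its returns, as in SAMW, the worst-case cost of (1) is $\tilde\Theta\big(K/\varepsilon+\min\{K,|X||A|H\}/\varepsilon^2\big)$. With independent random numbers it is $\tilde\Theta(K/\varepsilon^2)$.
- Every finite partially observed MDP can be solved with $|A|^H/\varepsilon+1/\varepsilon^2$ runs, times a polynomial in its size and $\log(1/\varepsilon)$.

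The general methods based on reusing scenarios, trajectory trees [16] and PEGASUS [21], pay the full cost of a scenario about $1/\varepsilon^2$ times. This gives $|A|^H/\varepsilon^2$ and $K/\varepsilon^2$, respectively. Without shared seeds these orders cannot be improved [6], [17], [19]; see [25] for recent work on MDPs with return-only feedback.

The literature on common random numbers treats variance reduction [9], selection procedures that exploit covariances [7], [20], [23], and smooth optimization [10], [22]. Covariances do not explain (2): Section V gives an exponential saving in a family that contains pairwise independent returns. Closest to our algorithm are multilevel Monte Carlo [8], [12] and reduced-basis control variates [3], which predict many parametrized outputs from a few by interpolation or linear regression. A two-term bound of similar shape is known for agnostic active learning [11]. We know of no earlier characterization such as (2), and of no earlier $1/\varepsilon$ rate for the enumeration term in general MDPs.

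Section II describes the algorithm and Section III analyzes it. Section IV proves the matching lower bound, Section V treats MDPs, and Section VI concludes.

## II. Basic Algorithm Description

A run produces an output in a finite set $Y$ with $M=|Y|\ge2$, and a known map $r:Y\to[0,1]$ extracts the return. Real returns are handled by rounding in Section V. A *model* is a nonempty set $G\subseteq Y^\Pi$. A *simulator* is a measurable map $\omega\mapsto g_\omega\in G$. Running $\pi$ on $\omega$ reveals $g_\omega(\pi)$, and $V^\pi_\omega=r(g_\omega(\pi))$.

An algorithm knows $G$, may be randomized, chooses pairs $(\pi,\omega)$ adaptively, and may revisit seeds. Let $N(\varepsilon)$ be the least worst-case number of runs with which an algorithm can ensure $\max_\pi|\hat V^\pi-V^\pi|\le\varepsilon$ with probability at least $9/10$ for every simulator.

A *$\delta$-decoder* is a randomized adaptive procedure that runs policies on one seed. For every $g\in G$, it must output with probability at least $3/4$ a vector within $\delta$ of $r\circ g$ in all coordinates. Let $L(\delta)\le K$ be the least worst-case number of runs of a $\delta$-decoder.

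A *$\delta$-cube* is a set of triples $(\pi_i,y_i,y_i')$, with distinct $\pi_i$, such that $r(y_i')-r(y_i)\ge\delta$. A set $F\subseteq G$ *shatters* the cube if every choice of $y_i$ or $y_i'$ at each $\pi_i$ is realized by some $g\in F$. Let $d(\delta)$ be the largest size of a $\delta$-cube shattered by $G$. This is a scale-sensitive Natarajan dimension, and $d(\delta)\le\min\{K,\log_2|G|\}$.

When $Y=\{0,1\}$ and $r(y)=y$, the number $d(\delta)$ is the VC dimension $d$ of $G$. For $\delta<1/2$, the number $L(\delta)$ is the cost $L$ of identifying $g$ exactly. Hence $\Gamma(\varepsilon)$ is of order $L/\varepsilon+d/\varepsilon^2$ for $\varepsilon\le1/4$.

Predictions are made by a halving rule [18]. We use the form of [2], which counts shattered sets as in [1]. Let $s_\delta(F)$ be the number of $\delta$-cubes shattered by $F$, including the empty cube when $F\ne\emptyset$. Write $F_{\pi,y}=\{g\in F:g(\pi)=y\}$. If $F$ is the set of functions consistent with the runs being used on a seed, the *scale-$\delta$ prediction* for $\pi$ is $r(\hat y)$, where $\hat y$ maximizes $s_\delta(F_{\pi,y})$. Ties are broken in a fixed order.

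Fix $\varepsilon\in(0,1]$ and a failure probability $\eta\in(0,1/2]$. Choose $u=2^{-J}$ with $\varepsilon/10^4<u\le\varepsilon/5000$, and put $\alpha=u/J^2$. For $1\le j,k\le J$, define

$$\delta_k=2^{-k},\qquad B_k=d(\delta_k)\log_2(KM^2),\qquad p_{jk}=\frac{4^{-j}}{\delta_k^2}+\frac{\alpha}{\delta_k},$$

$$q_{jk}=\lfloor 4J^2B_k/p_{jk}\rfloor,\qquad m_{jk}=\lceil \ell/p_{jk}\rceil,\qquad n_j=J^44^{J-j+1}.$$

Here $\ell$ is the least odd positive integer such that

$$\rho:=\big(2J^2\ell/\alpha+2KJ^2+K\big)e^{-\ell/8}\le\frac{\eta}{4T},\qquad T=\lceil\log_2(2K/\eta)\rceil .\tag{3}$$

Thus $\ell=O(\log(K/(\varepsilon\eta)))$.

AMH starts with the active set $U=\Pi$ and performs at most $T$ iterations, stopping if $U$ becomes empty. Each iteration has three steps, and each step uses fresh independent randomness.

**1) Pilots.** For each $(j,k)$, draw $\tau$ uniformly from $\{0,\dots,q_{jk}\}$. Then draw $\tau$ pilot policies independently and uniformly from $U$. For any seed $\omega$, let $h_{jk}(\pi,\omega)$ be the scale-$\delta_k$ prediction obtained by running these pilots on $\omega$.

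**2) Audit.** For each $(j,k)$, draw $m_{jk}$ seeds. On each seed, compute $h_{jk}$ and the coordinatewise median $\tilde V_\omega$ of $\ell$ executions of an optimal $\delta_k$-decoder. A policy $\pi\in U$ *passes* if, for every $(j,k)$, at most $2m_{jk}p_{jk}$ of these seeds satisfy $|\tilde V^\pi_\omega-h_{jk}(\pi,\omega)|>2\delta_k$.

**3) Estimation.** Combine the scales by a Lepski-type rule. Let $I_k=[h_{jk}-3\delta_k,\,h_{jk}+3\delta_k]$, and let $h_j(\pi,\omega)$ be the left endpoint of the last nonempty set among $[0,1]\cap I_1\cap\dots\cap I_k$, $0\le k\le J$. Put $h_0=0$. With independent seeds $\omega_{ji}$, shared by all policies, form

$$\Psi^\pi=\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}\big[h_j(\pi,\omega_{ji})-h_{j-1}(\pi,\omega_{ji})\big].\tag{4}$$

For every policy that passed, let $\hat V^\pi$ be the median of $\ell$ independent copies of (4), and remove the policy from $U$.

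Only pilots are run in Step 3. The audit needs few seeds because it determines error frequencies only up to a constant factor, and ignores errors too rare to affect a mean.

## III. Convergence Analysis

Consider one iteration, and condition on the past. Given the pilots, call $\pi\in U$ *easy* if

$$P_\omega\big(|V^\pi_\omega-h_{jk}(\pi,\omega)|>\delta_k\big)\le p_{jk}\quad\text{for all }j,k.$$

Call it *valid* if

$$P_\omega\big(|V^\pi_\omega-h_{jk}(\pi,\omega)|>3\delta_k\big)\le4p_{jk}\quad\text{for all }j,k.$$

We show that most policies are easy, that the audit separates easy policies from invalid ones, and that (4) is accurate for valid policies.

*Lemma 3.1:* The expected fraction of policies in $U$ that are not easy is at most $1/4$.

*Proof:* Fix $(j,k)$ and write $\delta=\delta_k$, $s=s_\delta$, and $q=q_{jk}$. We first show that if $r(y')-r(y)\ge\delta$, then

$$s(F)\ge s(F_{\pi,y})+s(F_{\pi,y'}).\tag{5}$$

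A cube shattered by either set on the right is shattered by $F$ and does not involve $\pi$. If it is shattered by both, adding the triple $(\pi,y,y')$ gives a further cube shattered by $F$. These cubes are all distinct, which proves (5).

Fix $g\in G$, and reveal its values along any sequence of policies, predicting each return from the earlier outputs. The count $s$ of the consistent set never increases and stays at least $1$. By (5) and the choice of $\hat y$, it is at least halved whenever the prediction errs by $\delta$ or more. There are fewer than $KM^2$ possible triples, so $s(G)\le(KM^2)^{d(\delta)}$. Hence at most $B_k$ such errors occur.

Apply this to $q+1$ independent uniform draws from $U$. As in [13], a uniformly chosen position in this sequence has the same law as the pilots of Step 1 followed by one uniform test policy. Averaging also over $g=g_\omega$ gives

$$E\Big[\frac1{|U|}\sum_{\pi\in U}P_\omega\big(|V^\pi_\omega-h_{jk}(\pi,\omega)|>\delta_k\big)\Big]\le\frac{B_k}{q+1}\le\frac{p_{jk}}{4J^2}.\tag{6}$$

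Markov's inequality and a sum over the $J^2$ pairs finish the proof. ■

*Lemma 3.2:* Given the pilots, except with probability $(2J^2\ell/\alpha+2KJ^2)e^{-\ell/8}$, every easy policy passes and every policy that passes is valid.

*Proof:* Since $p_{jk}\ge\alpha/\delta_k$ and $\delta_k/\alpha\ge1$,

$$m_{jk}\le2\ell\delta_k/\alpha .\tag{7}$$

There are therefore at most $2J^2\ell/\alpha$ audit seeds. The vector $\tilde V_\omega$ is $\delta_k$-accurate whenever a majority of the $\ell$ executions succeed. By Hoeffding's inequality, this fails with probability at most $e^{-\ell/8}$ per seed.

Fix $\pi,j,k$ and drop the indices. Let $C_1$ and $C_3$ count the audit seeds on which $|V_\omega-h|$ exceeds $\delta$ and $3\delta$, respectively. Both are binomial. When all decodings are accurate, the count used by the audit lies between $C_3$ and $C_1$.

If $\pi$ is easy, then $EC_1\le mp$, and the Chernoff bound gives $P(C_1>2mp)\le e^{-mp/3}$. If validity fails at $(j,k)$, then $EC_3>4mp$, and $P(C_3\le2mp)\le e^{-mp/2}$. Since $mp\ge\ell$, a union bound proves the claim. ■

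*Lemma 3.3:* Given the pilots, every valid policy satisfies $P(|\Psi^\pi-V^\pi|>\varepsilon)\le1/4$.

*Proof:* Let $Z_j=V^\pi_\omega-h_j(\pi,\omega)$. If $V^\pi_\omega$ belongs to $I_1,\dots,I_k$, then $h_j\in I_k$, so $|Z_j|\le6\delta_k$. Validity and the inequality $p_{j,k-1}\le p_{jk}/2$ give

$$P(|Z_j|>6\delta_k)\le\sum_{k'\le k}4p_{jk'}\le8\Big(\frac{4^{-j}}{\delta_k^2}+\frac\alpha{\delta_k}\Big).\tag{8}$$

The final bound holds trivially for $j=0$ as well. Split $Z_j$ into a remainder $Z_j1\{|Z_j|\le6u\}$ and the layers

$$Z_{jk}=Z_j1\{6\delta_k<|Z_j|\le12\delta_k\},\qquad 1\le k\le J .$$

The expectation of (4) telescopes to $Eh_J$. Using $4^{-J}=u^2$ and $\sum_k1/\delta_k\le2/u$, its bias is at most

$$E|Z_J|\le6u+96\sum_{k=1}^J\Big(\frac{u^2}{\delta_k}+\alpha\Big)\le294u .$$

For a random variable $Z$, let $\Delta_n(Z)$ be the expected absolute difference between $EZ$ and the mean of $n$ independent copies. This functional is subadditive and satisfies

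$$\Delta_n(Z)\le\min\Big\{\sqrt{EZ^2/n},\ 2E|Z|\Big\}.$$

Take $i\in\{j-1,j\}$ and $n=n_j$, so that $\sqrt{4^{-i}/n}\le\alpha$ and $n\ge J^4$. Apply (8) to $Z_i$.

- If the first term in parentheses is the larger, then $EZ_{ik}^2\le144\cdot16\cdot4^{-i}$, so $\Delta_n(Z_{ik})\le48\alpha$.
- Otherwise $E|Z_{ik}|\le192\alpha$, so $\Delta_n(Z_{ik})\le384\alpha$.

The remainder contributes at most $6u/\sqrt n\le6\alpha$. Hence $\Delta_{n_j}(Z_i)\le390J\alpha=390u/J$.

Since $h_j-h_{j-1}=Z_{j-1}-Z_j$, summing over $j$ gives

$$E|\Psi^\pi-V^\pi|\le780u+294u\le\varepsilon/4 .$$

The claim follows from Markov's inequality. ■

*Theorem 3.1:* For every model and simulator, with probability at least $1-\eta$, AMH removes every policy and $\max_\pi|\hat V^\pi-V^\pi|\le\varepsilon$. For an absolute constant $C$, it always uses at most

$$C\,\log^3\!\Big(\frac{KM}{\varepsilon\eta}\Big)\,\log^8\!\Big(\frac2\varepsilon\Big)\;\Gamma(\varepsilon/10^4)$$

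runs.

*Proof:* By Lemma 3.3 and Hoeffding's inequality, the median for a valid policy errs by more than $\varepsilon$ with probability at most $e^{-\ell/8}$. Together with Lemma 3.2, this shows that an iteration records an inaccurate estimate with probability at most $\rho$. By (3), the total over all iterations is at most $\eta/4$.

By Lemmas 3.1 and 3.2, the next active set has expected size at most $(1/4+\rho)|U|\le|U|/2$. It is therefore nonempty after $T$ iterations with probability at most $K2^{-T}\le\eta/2$.

It remains to count runs. Write $\Lambda=\log_2(KM^2)$ and $\Gamma=\Gamma(u)$. The definitions give

$$B_k\delta_k^2\le\Lambda u^2\Gamma,\qquad L(\delta_k)\delta_k\le u\Gamma,\qquad q_{jk}\le4J^2B_k\min\{4^j\delta_k^2,\ \delta_k/\alpha\}.$$

By (7), the audit of one pair $(j,k)$ costs at most

$$m_{jk}\big(q_{jk}+\ell L(\delta_k)\big)\le\big(8\ell J^6\Lambda+2\ell^2J^2\big)\Gamma .$$

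A seed at level $j$ of (4) requires the pilots of levels $j$ and $j-1$, which take at most $8J^34^j\Lambda u^2\Gamma$ runs. There are $n_j=4J^44^{-j}/u^2$ such seeds in each of the $\ell$ copies. One iteration therefore costs at most $(40\ell J^8\Lambda+2\ell^2J^4)\Gamma$. Multiply by $T$, and use the fact that $\Gamma(\cdot)$ is nonincreasing. ■

The accuracy of the recorded estimates did not depend on the predictions being good. This allows us to dispense with a known model.

*Theorem 3.2:* Let $\nu$ be any strictly positive probability distribution on $Y^\Pi$, and let $b=E\log_2(1/\nu(g_\omega))$. There is an algorithm, given $\nu$ but neither $G$ nor $b$, with the following property. For every simulator, with probability at least $1-\eta$, it estimates all values to accuracy $\varepsilon$ using

$$\tilde O\big(K/\varepsilon+(1+b)/\varepsilon^2\big)$$

runs.

*Proof:* Decode a seed by running all $K$ policies. Predict the output of greatest $\nu$-weight among the functions consistent with the pilots. A wrong prediction at least halves the consistent weight, so at most $\log_2(1/\nu(g))$ errors occur on $g$. Thus (6) holds whenever $B_k\ge b$.

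For $i=1,2,\dots$, execute AMH with all $B_k=2^i$ and failure probability $\eta2^{-i}$. Stop when an execution removes every policy. Lemmas 3.2 and 3.3 hold for every $i$, so an inaccurate estimate is ever recorded with probability at most $\eta/4$. The first execution with $2^i\ge b$ fails to remove every policy with probability at most $\eta/4$. By the count above, execution $i$ costs $\tilde O(K/\varepsilon+2^i/\varepsilon^2)$. Summing over $i$ proves the result. ■

## IV. Optimality of the Algorithm

The second term of (2) comes from a bound on the information in one run. The following lemma is of the "hide-and-seek" type studied in [4], [24]. We include a short proof.

*Lemma 4.1:* Let $z_1,\dots,z_m\in\{-1,1\}^d$ have independent coordinates. Under $P_0$ all coordinates are unbiased. Under $P_j$, coordinate $j$ of every vector has mean $\theta\in(0,1/2]$, and the others are unbiased. An algorithm makes at most $n$ adaptive probes. Each probe selects an index $i$ and reveals a chosen function of $z_i$ with at most $M$ values. Then, for some $j$, the laws of the transcript satisfy

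$$D(P_0,P_j)\le2\theta^2n\ln M/d,$$

where $D$ denotes relative entropy.

*Proof:* Include the algorithm's internal randomness in the transcript and condition on it. The inputs that produce a transcript $\sigma$ form a product set $E_1\times\dots\times E_m$. Let $c_{ij}$ be the average of coordinate $j$ over $E_i$. Then

$$P_0(\sigma)=\prod_i\frac{|E_i|}{2^d},\qquad\frac{P_j(\sigma)}{P_0(\sigma)}=\prod_i(1+\theta c_{ij}).$$

Since $c_{ij}=E_0[z_{ij}\mid\sigma]$, it has mean zero under $P_0$. The inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$ gives

$$D(P_0,P_j)\le\theta^2\sum_iE_0c_{ij}^2 .$$

Subadditivity of entropy and Pinsker's inequality give $\ln|E_i|\le\sum_j(\ln2-c_{ij}^2/2)$. Hence $\sum_{i,j}c_{ij}^2\le2\ln(1/P_0(\sigma))$. There are at most $M^n$ transcripts, so

$$\sum_jD(P_0,P_j)\le2\theta^2n\ln M .$$

Average over the internal randomness and take the smallest term. ■

*Theorem 4.1:* For every model $G$, the following hold.

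(a) If $\varepsilon\le\delta\le1$, then $N(\varepsilon)\ge L(\delta)\delta/(20\varepsilon)$.

(b) If $12\varepsilon\le\delta\le1$, then $N(\varepsilon)\ge d(\delta)\delta^2/(72\varepsilon^2\ln M)$. For suitable known costs $c_\pi\in[0,1]$, this many runs are needed even to estimate the single number $\max_\pi(V^\pi-c_\pi)$.

Consequently, for $\varepsilon\le1/12$,

$$\frac{\Gamma(12\varepsilon)}{3\ln M}\ \le\ N(\varepsilon)\ \le\ \tilde O\big(\Gamma(\varepsilon/10^4)\big).\tag{9}$$

*Proof:* (a) We use a direct-sum argument (cf. [14]). Take an algorithm with $n=N(\varepsilon)$ runs, let $m=\lfloor\delta/\varepsilon\rfloor$, and divide the seed space into $m$ cells of equal probability.

Let $\mu$ be any distribution on $G$. To decode an unknown $g\sim\mu$, assign it to a uniformly chosen cell $i$. Assign known independent samples $g_{i'}\sim\mu$ to the other cells, and run the algorithm on the resulting simulator. With probability at least $9/10$, the vector

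$$m\hat V-\sum_{i'\ne i}r\circ g_{i'}$$

is within $m\varepsilon\le\delta$ of $r\circ g$.

Only runs in cell $i$ require access to $g$. All $m$ functions are independent with law $\mu$, so $i$ is independent of the execution, and the expected number of these runs is at most $n/m$. Abort rather than exceed $10n/m$ of them. The probability of success remains at least $8/10$.

This holds for every $\mu$. Deterministic decoders have finitely many success patterns on $G$, so the minimax theorem gives a randomized decoder with the same budget that succeeds with probability at least $8/10$ on every $g$. Therefore $L(\delta)\le10n/m\le20n\varepsilon/\delta$.

(b) Assume $d=d(\delta)\ge1$. Take a shattered cube $(\pi_j,y_j,y'_j)_{j\le d}$. For each $z\in\{-1,1\}^d$, fix $g^z\in G$ that takes the value $y'_j$ at $\pi_j$ when $z_j=1$, and $y_j$ otherwise. Divide the seed space into $m$ equal cells and assign $g^{z_i}$ to cell $i$, where the $z_i$ are as in Lemma 4.1 with $\theta=6\varepsilon/\delta$. Every run, of any policy, is then a probe in the sense of that lemma.

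Set $c_{\pi_j}=(r(y_j)+r(y'_j))/2$, and set $c_\pi=1$ for all other policies. Writing $\bar z_j=m^{-1}\sum_iz_{ij}$, we have

$$V^{\pi_j}-c_{\pi_j}=\tfrac12\big(r(y_j')-r(y_j)\big)\bar z_j .$$

Choose $m$ so large that, under each hypothesis, all $\bar z_j$ are within $\varepsilon/2$ of their means with probability at least $0.99$. On this event, $\max_\pi(V^\pi-c_\pi)$ is at most $\varepsilon/4$ under $P_0$, and at least $11\varepsilon/4$ under each $P_j$.

Comparing an $\varepsilon$-accurate estimate with $3\varepsilon/2$ therefore distinguishes $P_0$ from every $P_j$, with both error probabilities at most $0.11$. Pinsker's inequality gives $D(P_0,P_j)\ge2(0.78)^2>1$ for all $j$. Lemma 4.1 now yields $n\ge d/(2\theta^2\ln M)$, as claimed.

Adding the two bounds gives $\Gamma(12\varepsilon)\le(5/3+\tfrac12\ln M)N(\varepsilon)\le3N(\varepsilon)\ln M$. The upper bound in (9) is Theorem 3.1. ■

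## V. Application to Markov Decision Processes

We return to the system of Section I, with $X$ and $A$ finite and $S=|X||A|H$. By *independent random numbers* we mean that every run uses a fresh seed that is not disclosed to the algorithm. The required probability of success is $9/10$ throughout.

*Theorem 5.1:* Suppose that a run reveals only its return.

(a) For every $\Pi$, all values can be estimated to accuracy $\varepsilon$ with $\tilde O(K/\varepsilon+\min\{K,S\}/\varepsilon^2)$ runs.

(b) Suppose $H\ge4$, $3\le|X|\le|A|^{\lfloor H/2\rfloor}$, $K\le|A|^{H-1}$, and $\varepsilon\le1/12$. For some $\Pi$ of size $K$, estimating $V^*$ requires $\Omega(K/\varepsilon+\min\{K,S\}/\varepsilon^2)$ runs.

(c) For the same $\Pi$, estimating $V^*$ with independent random numbers requires $\Omega(K/\varepsilon^2)$ runs.

*Proof:* (a) Round returns down to multiples of $\varepsilon/2$, and let $G$ contain all rounded return vectors that a system of this size can produce. A seed fixes $S$ next states and $S$ real rewards. For each of the $|X|^S$ choices of next states, every return is linear in the rewards.

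The rounded returns are then determined by the signs of at most $2K/\varepsilon$ affine functions on $\mathbb R^S$. Since $m$ such functions have at most $(2m+1)^S$ sign patterns,

$$|G|\le|X|^S(4K/\varepsilon+1)^S .\tag{10}$$

Apply Theorem 3.1 with accuracy $\varepsilon/2$, using $L(\delta)\le K$ and $d(\delta)\le\min\{K,\log_2|G|\}$.

(b) All policies below are open-loop action sequences. Each system has states called good and bad, and its only reward is $1$, paid if $x_{H-1}$ is good. In this part, bad is absorbing.

For the second term, make good absorbing as well. Use the first $\lfloor H/2\rfloor$ actions to steer into one of $|X|-2$ lanes. Each lane has its own action string, and all other strings lead to bad. The prefix tree of these strings has at most $|X|-2$ nodes at each depth, so it fits in $X$. Afterwards, a designated action keeps the system in its lane.

There are $(|X|-2)(|A|-1)(H-1-\lfloor H/2\rfloor)\ge S/24$ exits, each specified by a lane, a period $t\le H-2$, and a different action. Let $d$ be the smaller of this number and $K$. Retain $d$ exits and send the others to bad. Divide $[0,1]$ into $m$ equal cells. Retained exit $j$, in period $t$, leads to good if $z_{ij}=1$, where $i$ is the cell of $w_t$, and to bad otherwise.

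Let $\Pi$ contain one policy for each retained exit, completed to $K$ policies that are distinct in their first $H-1$ actions. A run reveals at most one coordinate of one $z_i$, and $V^*=(1+\max_j\bar z_j)/2$. The proof of Theorem 4.1(b), with $\delta=1$ and $M=2$, gives $\Omega(d/\varepsilon^2)$.

For the first term, take $m=\lfloor1/(3\varepsilon)\rfloor$ cells, and hide a cell $i^*$ and a policy $\pi^*\in\Pi$. The system starts in good. It moves to bad if $w_0$ is outside cell $i^*$, or if an action in a period $t\le H-2$ differs from that of $\pi^*$. Then $V^*=1/m\ge3\varepsilon$.

This system gives the same outputs as one with no reward until the pair $(\pi^*,i^*)$ is tried. On the system with no reward, a correct algorithm must therefore try each of the $Km$ pairs with probability at least $0.8$. It needs at least $0.8Km$ runs.

(c) We use a noisy combination lock (cf. [17]). Start in good. In each period $t\le H-2$, an action that differs from that of $\pi^*$ swaps good and bad with probability $1/2$. The action of $\pi^*$ swaps them with probability $(1-\theta)/2$ in period $0$, and never afterwards.

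Then $V^{\pi^*}=(1+\theta)/2$, and all other values equal $1/2$. Estimating $V^*$ distinguishes $\theta=0$ from $\theta=6\varepsilon$. With independent random numbers, this is the experiment of Lemma 4.1 with $d=K$ and $M=2$, each probe reading one coordinate of a new vector. The bound follows as before. ■

The systems in (c) also show that sharing seeds can give an exponential saving. Take $A=\{0,1\}$ and all $2^{H-1}$ action sequences. On each seed, the return is an affine function of the actions modulo $2$, so $H$ runs determine all returns. Averaging over $O(H/\varepsilon^2)$ seeds then costs $O(H^2/\varepsilon^2)$ runs, against $\Omega(2^H/\varepsilon^2)$ with independent random numbers. This parallels the separation between samples and statistical queries for parities [15].

If $\theta=0$ and the swaps for different actions are independent, the returns in this example are pairwise independent. Their covariances give no sign that any saving is possible.

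When the states are few and visible, one can instead estimate the transition law. That option disappears under partial observation. Suppose now that period $t$ emits an observation in a finite set $O$, determined by $(t,x_t,a_t,w_t)$. Policies depend on past observations, and a run reveals the observations and the return.

*Theorem 5.2:* In every such system, the optimal value over all policies can be estimated to accuracy $\varepsilon$, and an $\varepsilon$-optimal policy found, with

$$\mathrm{poly}\big(|X|,|A|,|O|,H,\log(2/\varepsilon)\big)\cdot\Big(\frac{|A|^H}{\varepsilon}+\frac1{\varepsilon^2}\Big)$$

runs. For $|X|,|A|,H\ge2$ and $\varepsilon\le1/12$, estimating the optimal value requires $\Omega(|A|^{H-1}/\varepsilon)$ runs in the worst case, and $\Omega(|A|^{H-1}/\varepsilon^2)$ with independent random numbers.

*Proof:* Values depend only on the mean rewards and the joint kernels of the next state and observation. Changing each mean reward by at most $\zeta$, and each kernel by at most $\zeta$ in total variation, changes every value by at most $\sum_{t<H}(t+1)\zeta\le H^2\zeta$.

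Take a net of these parameters with $\zeta=\varepsilon/(4H^2)$. Let $\Pi$ contain an optimal deterministic policy for each net point, together with all open-loop policies. Then $\log K=\tilde O(S|X||O|)$, and $\Pi$ contains an $\varepsilon/2$-optimal policy.

On a fixed seed, the observations of the $|A|^H$ open-loop policies determine, period by period, the actions of every other policy. Its output equals that of the corresponding open-loop policy. Hence $L(\delta)\le|A|^H$.

Round returns down to multiples of $\varepsilon/8$. The count leading to (10) applies with an additional factor $|O|^S$, and $\log M=O(H\log|O|+\log(2/\varepsilon))$. Theorem 3.1 with accuracy $\varepsilon/8$ estimates all values in $\Pi$ to within $\varepsilon/4$ at the stated cost. Return the largest estimate and its policy.

For the lower bounds, use a constant observation. Every deterministic policy is then open-loop, and the two-state systems in the proofs of Theorem 5.1(b) and (c) apply with $K=|A|^{H-1}$. ■

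## VI. Concluding Remarks

The suggestion in [5] that most returns can be filled in rather than simulated is correct, provided that they are predicted from other policies on the same seed and the predictions are audited. By (9), this scheme uses a nearly optimal number of runs for every finite model.

Our bounds count simulation runs, not computation. The halving predictor can be very expensive to compute, and we have not optimized the constants or the logarithmic factors. When the audit simulates every policy, any cheaper predictor can be substituted without affecting the accuracy of the recorded estimates. Its quality affects only how quickly policies pass.

For a general model, (9) concerns estimating all values. For the optimal value alone, we have proved that the second term is necessary once known costs are allowed, and that both terms are necessary in the setting of Theorem 5.1. A model can have a dominant policy and still be hard to decode, so the first term cannot always be necessary for optimization. Finding its counterpart for that problem remains open.
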